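\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\inv}{inv}

\title[The exact spread of Kendall's tau]{The exact spread of Kendall's tau given all affine weak concordance measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
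Spearman's footrule and Gini's gamma confine Kendall's tau of a bivariate copula to an interval whose length can be as large as $2/3$. We determine how much can be gained from further weak concordance measures that are affine in the copula, such as Spearman's rho and Blomqvist's beta. If all such measures are given, the largest possible spread of Kendall's tau is exactly $1/4$, and two shuffles of $M$ attain it. Finite families can approach this value but never reach it. Moreover, every attainable pair of values of the footrule and gamma is shared by two copulas that no such measure distinguishes and whose values of tau differ by at least $1/8$ of the length of the original interval. The constant $1/8$ is best possible.
\end{abstract}

\maketitle

\section{Introduction}

The value of one concordance measure of a copula restricts the values of the others. For Kendall's tau and Spearman's rho this goes back to Daniels \cite{Dan}, and the exact region of this pair was found by Schreyer, Paulin and Trutschnig \cite{ScPaTr}. The regions that Kendall's tau forms with Spearman's footrule $\phi$ and with Gini's gamma $\gamma$ are given in \cite{KoBuSt}, and the region of $\phi$ and $\gamma$ in \cite{KoBuMo}. The corresponding regions for Spearman's rho were determined recently in \cite{AnRo,AnRoSt}.

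One may hope to locate Kendall's tau more precisely by prescribing several measures at once. Kokol Bukov\v{s}ek, Lazi\'c, Moj\v{s}kerc and Stopar \cite{KLMS} showed that the exact region of $(\phi,\gamma,\tau)$ is a polyhedron. They observed that the spread of $\tau$, that is, the length of its interval of possible values, can be $2/3$ when both $\phi$ and $\gamma$ are given, just as when only $\gamma$ is given. It was later shown in \cite{FKMORS} that adding Blomqvist's beta to $\phi$ does not reduce the spread at all.

This raises the question of how far such results can be improved by adding more measures. The footrule, gamma, rho and beta are all weak concordance measures that are affine in the copula, or of degree one, while Kendall's tau is of degree two (see \cite{EdTa,KoTs}). We answer the question for the whole class of affine weak concordance measures. If two copulas $C$ and $D$ agree in all of them, then
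$$|\tau(C)-\tau(D)|\le\min\big\{\tfrac14,\ \tfrac13(1-\phi(C))\big\},$$
and neither constant can be lowered. So no family of such measures, finite or infinite, has worst-case spread below $1/4$, and the full family achieves this value. We also compare the remaining spread with the height of the polyhedron of \cite{KLMS}. Above every attainable point $(\phi,\gamma)$, at least $1/8$ of the height remains in the worst case. If $\gamma\ge\phi$, at most $1/2$ of it remains. Both constants are optimal.

Together, the affine weak concordance measures determine precisely the symmetric part of a copula, so our results are connected with non-exchangeability. The sharp bound $|C(u,v)-C(v,u)|\le\frac13$ was proved in \cite{KlMe,Nels07}, and the range of Kendall's tau at a given level of asymmetry was found in \cite{KoBuKoMoOm}. Fuchs and Schmidt \cite{FuSc} compared Kendall's tau of a random vector with that of its order statistics. We instead compare two vectors whose order statistics have the same distribution, and we are not aware of earlier sharp bounds for this problem.

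Section~\ref{sec:prelim} fixes the notation and recalls the results we use. In Section~\ref{sec:signed} we prove two inequalities for the concordance function of signed measures. Section~\ref{sec:main} contains the main theorem and its version for finite families. In Section~\ref{sec:region} we carry out the comparison with the polyhedron. We close with some consequences and open questions.

\section{Preliminaries}\label{sec:prelim}

Let $\II=[0,1]$ and let $\CC$ be the set of bivariate copulas; see \cite{Nels} for their basic properties. As usual, $M$ and $W$ are the Fr\'echet--Hoeffding bounds, $\Pi$ is the product copula, and $\mu_C$ is the probability measure of $C\in\CC$. We write $C^t(u,v)=C(v,u)$ and call $C^s=\frac12(C+C^t)$ the \emph{symmetric part} of $C$.

A \emph{weak concordance measure} (see \cite{Lieb}) is a mapping $\kappa\colon\CC\to[-1,1]$ that is increasing in the pointwise order, is continuous under pointwise convergence, and satisfies $\kappa(M)=1$, $\kappa(\Pi)=0$ and $\kappa(C^t)=\kappa(C)$. It is a \emph{concordance measure} \cite{Scar} if it also changes sign when one coordinate is reflected. We call $\kappa$ \emph{affine} if it preserves convex combinations, and we denote the set of affine weak concordance measures by $\cK$. This set contains Spearman's rho, Blomqvist's beta, and
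\begin{align*}
\phi(C)&=6\int_0^1C(u,u)\,du-2=1-3\,\EE|U-V|,\\
\gamma(C)&=4\int_0^1\big(C(u,u)+C(u,1-u)\big)\,du-2=2\,\EE|U+V-1|-2\,\EE|U-V|,
\end{align*}
where $(U,V)$ has distribution $\mu_C$. These formulas give
\begin{equation}\label{eq:boundary}
\tfrac43\phi(C)-\gamma(C)+\tfrac23=4\,\EE\min\{U,V,1-U,1-V\}.
\end{equation}
They also show that $\phi(C)=-\frac12$ if and only if $C(\frac12,\frac12)=0$. The \emph{spread} of Kendall's tau given a family $\cF\subseteq\cK$ is
$$\spr(\cF)=\sup\{\tau(C)-\tau(D)\mid C,D\in\CC,\ \kappa(C)=\kappa(D)\text{ for all }\kappa\in\cF\}.$$

Let $\cM$ be the space of finite signed Borel measures $\alpha=\alpha^+-\alpha^-$ on $\II^2$ for which $|\alpha|=\alpha^++\alpha^-$ has atomless marginals. Here $\alpha^\pm$ are the Jordan parts of $\alpha$. Put $\|\alpha\|=|\alpha|(\II^2)$ and $F_\alpha(u,v)=\alpha([0,u]\times[0,v])$. The image of $\alpha$ under $(u,v)\mapsto(v,u)$ is denoted by $\alpha^t$, and $\alpha$ is \emph{antisymmetric} if $\alpha^t=-\alpha$. The concordance function extends to the symmetric bilinear form
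$$\cQ(\alpha,\nu)=\iint\sgn(u-u')\sgn(v-v')\,d\alpha(u,v)\,d\nu(u',v')$$
on $\cM$. We have $\tau(C)=\cQ(\mu_C,\mu_C)$ and $\cQ(\alpha^t,\nu^t)=\cQ(\alpha,\nu)$. Let $\cM_0$ consist of those $\alpha\in\cM$ whose two marginals are zero. Writing each sign in terms of an indicator, we get
\begin{equation}\label{eq:Q}
\cQ(\alpha,\nu)=4\int_{\II^2}F_\alpha\,d\nu\qquad\text{for }\alpha\in\cM_0,\ \nu\in\cM.
\end{equation}

For $h\in\II$ let $Z_h$ be the copula of $(U,\{U+h\})$, where $U$ is uniform and the braces denote the fractional part. The copula $H=Z_{1/2}$ is symmetric and satisfies $\tau(H)=\cQ(\mu_M,\mu_H)=0$. Hence
\begin{equation}\label{eq:MH}
\cQ(\mu_M-\mu_H,\mu_M-\mu_H)=1\qquad\text{and}\qquad\tau(\lambda M+(1-\lambda)H)=\lambda^2\quad(\lambda\in\II).
\end{equation}

Given $\pi\in S_n$ and copulas $E_1,\dots,E_n$, let $C_\pi[E_1,\dots,E_n]$ be the copula that has a rescaled copy of $E_i$, of mass $\frac1n$, in the cell $(i,\pi(i))$ of the uniform $n\times n$ grid. We write $C_\pi[E]$ if all $E_i$ equal $E$. Thus $C_\pi[M]$ and $C_\pi[W]$ are shuffles of $M$. Points in two distinct cells are discordant exactly when the cells form an inversion of $\pi$, so
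\begin{equation}\label{eq:cells}
\tau(C_\pi[E_1,\dots,E_n])=1-\frac{4\inv(\pi)}{n^2}-\frac1{n^2}\sum_{i=1}^n(1-\tau(E_i)).
\end{equation}
If $E$ is symmetric and $\pi'$ arises from $\pi$ by inverting one of its cycles, then $C_\pi[E]$ and $C_{\pi'}[E]$ have the same symmetric part.

We need two results from \cite{KLMS}.

\begin{proposition}[{\cite[Theorem 4.7]{KLMS}}]\label{prop:poly}
The set $\Omega_{\phi,\gamma}$ of attainable pairs $(\phi,\gamma)$ is given by
$$-\tfrac12\le\phi\le1,\qquad\tfrac43\phi-\tfrac13\le\gamma\le\overline\gamma(\phi):=\min\{\tfrac43\phi+\tfrac16,\ \tfrac23\phi+\tfrac13\}.$$
For each such pair, the attainable values of $\tau$ form an interval of length
\begin{equation}\label{eq:s}
s(\phi,\gamma)=\min\big\{\tfrac23(1-\phi),\ \ \tfrac43\phi-\gamma+\tfrac23,\ \ 2\gamma-\tfrac83\phi+\tfrac23,\ \ \gamma-\tfrac23\phi+\tfrac23\big\}.
\end{equation}
\end{proposition}

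In particular, $\spr(\{\phi,\gamma\})=s(0,0)=\frac23$. For $a\in[0,\frac12]$ let $B_{a,C}$ be the copula that has a rescaled copy of $C$ in $[a,1-a]^2$ and its remaining mass on the main diagonal. Define $B'_{a,C}$ in the same way, using the opposite diagonal. Both constructions commute with taking the symmetric part.

\begin{proposition}[{\cite[Section 3 and the proof of Lemma 4.5]{KLMS}}]\label{prop:ordinal}
If $B$ is the ordinal sum of copulas $B_1,\dots,B_n$ with respect to intervals of lengths $l_1,\dots,l_n$, then
$$1-\kappa(B)=\sum_{k=1}^nl_k^2(1-\kappa(B_k))\qquad\text{for }\kappa\in\{\phi,\tau\}.$$
For $\kappa\in\{\phi,\gamma,\tau\}$ and $\lambda=(1-2a)^2$ we have
$$\kappa(B_{a,C})=\lambda\kappa(C)+(1-\lambda)\kappa(M),\qquad\kappa(B'_{a,C})=\lambda\kappa(C)+(1-\lambda)\kappa(W).$$
\end{proposition}

\section{Concordance function of signed measures}\label{sec:signed}

In this section we prove two bounds for $\cQ$ on $\cM_0$. The first rests on the following lemma, which says that cyclic shifts of the coordinates change Spearman's rho by at most $\frac32$. Treating ranks cyclically is a classical idea, see \cite{Dan,FiLe}.

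\begin{lemma}\label{lem:osc}
Let $(U,V)$ have distribution $\mu_C$ and put $K_C(u,v)=\Cov(\{U-u\},\{V-v\})$ for $u,v\in\II$. Then $K_C(u,v)-C(u,v)+uv$ is the sum of a continuous function of $u$ and a continuous function of $v$, and
$$|K_C(u,v)-K_C(u',v')|\le\tfrac18\qquad\text{for all }u,v,u',v'\in\II.$$
\end{lemma}

\begin{proof}
Almost surely $\{U-u\}=U-u+\one_{U<u}$, and likewise for $V$. Therefore
\begin{equation}\label{eq:K}
K_C(u,v)-K_C(0,0)=\Cov(U,\one_{V<v})+\Cov(V,\one_{U<u})+C(u,v)-uv,
\end{equation}
which proves the first claim.

The vector $(\{U-u'\},\{V-v'\})$ also has uniform marginals. Passing to this vector and to the point $(\{u-u'\},\{v-v'\})$, we may assume in the second claim that $u'=v'=0$. Let
\begin{align*}
a&=P(U<u,V<v),& b&=P(U<u,V\ge v),\\
c&=P(U\ge u,V<v),& d&=P(U\ge u,V\ge v),
\end{align*}
so that $C(u,v)-uv=ad-bc$. If $(U',V')$ is an independent copy of $(U,V)$, then
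$$2\Cov(U,\one_{V<v})=\EE\big[\sgn(U-U')\one_{V<v}\big]=\EE\big[\sgn(U-U')\one_{V<v}\one_{V'\ge v}\big],$$
since the event that both $V$ and $V'$ are less than $v$ contributes zero by symmetry. In the last expectation, the event $U<u\le U'$ contributes $-ad$ and the event $U'<u\le U$ contributes $bc$. The rest is at most $ab+cd$ in absolute value. This and the same argument for the other coordinate give
$$|2\Cov(U,\one_{V<v})+ad-bc|\le ab+cd,\qquad|2\Cov(V,\one_{U<u})+ad-bc|\le ac+bd.$$
Adding these and using \eqref{eq:K}, we obtain
$$|K_C(u,v)-K_C(0,0)|\le\tfrac12(a+d)(b+c)\le\tfrac18.\qedhere$$
\end{proof}

\begin{proposition}\label{prop:norm}
For any $\alpha,\nu\in\cM_0$ we have $|\cQ(\alpha,\nu)|\le\frac14\|\alpha\|\,\|\nu\|$.
\end{proposition}

\begin{proof}
We may assume that $\|\alpha\|=\|\nu\|=2$. Then $\alpha^+$ and $\alpha^-$ are probability measures with the same continuous marginal distribution functions $G_1,G_2$. By Sklar's theorem there are copulas $C$ and $D$ with $F_\alpha(u,v)=(C-D)(G_1(u),G_2(v))$. A bounded function of one coordinate has zero integral with respect to $\nu$. Hence \eqref{eq:Q} and Lemma~\ref{lem:osc} give
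$$\cQ(\alpha,\nu)=4\int_{\II^2}(K_C-K_D)(G_1(u),G_2(v))\,d\nu(u,v).$$
The integrand takes its values in an interval of length $\frac14$, and $\nu$ is a difference of two probability measures. So $|\cQ(\alpha,\nu)|\le1$.
\end{proof}

By \eqref{eq:MH} the constant $\frac14$ is sharp. The second bound is useful for measures that lie close to the diagonal. Its proof follows the mass in $[0,t]\times(t,1]$ as $t$ increases. This is a continuous version of the path used in \cite{GPPe} to study the footrule, or total displacement \cite{DiGr}, of a permutation.

\begin{proposition}\label{prop:foot}
Let $\alpha,\nu\in\cM_0$ be antisymmetric and suppose that $|\alpha|+|\nu|\le2\mu_S$ for a copula $S$. Then $|\cQ(\alpha,\nu)|\le\frac13(1-\phi(S))$.
\end{proposition}

\begin{proof}
Antisymmetry implies that $\alpha^-=(\alpha^+)^t$, that $|\alpha|$ has no mass on the diagonal, and that $F_\alpha(t,t)=0$. Since $\alpha\in\cM_0$, all four marginals of $\alpha^+$ and $\alpha^-$ have the same density $p$. Define $q$ in the same way for $\nu$. By assumption $p+q\le1$ almost everywhere.

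Let $R_t=[0,t]\times(t,1]$. Since $\alpha(R_t)=-F_\alpha(t,t)=0$, and similarly for $\nu$, we may put
$$a(t)=\alpha^+(R_t)=\alpha^-(R_t),\qquad b(t)=\nu^+(R_t)=\nu^-(R_t).$$
Then $a(t)+b(t)\le\mu_S(R_t)=t-S(t,t)$, so
\begin{equation}\label{eq:ab}
\int_0^1(a+b)\,dt\le\tfrac16(1-\phi(S)).
\end{equation}
For $u\le u'\le t$ we have $F_\alpha(u',t)-F_\alpha(u,t)=-\alpha((u,u']\times(t,1])$. Hence the oscillation of $F_\alpha(\cdot,t)$ on $[0,t]$ is at most $a(t)$. Likewise, that of $F_\nu(\cdot,t)$ is at most $b(t)$. Define the Lipschitz functions
$$x(t)=\frac12\int_{[0,t]^2}F_\nu\,d\alpha,\qquad y(t)=\frac12\int_{[0,t]^2}F_\alpha\,d\nu.$$
By \eqref{eq:Q} we have $x(1)=y(1)=\frac18\cQ(\alpha,\nu)$.

We first show that, almost everywhere and with $z_+=\max\{z,0\}$,
\begin{equation}\label{eq:rates}
|a'|\le p,\qquad|b'|\le q,\qquad x'\le b\,(p-(a')_+),\qquad y'\le a\,(q-(b')_+).
\end{equation}
Let $T=\{(u,v)\in\II^2\mid u<v\}$ and let $c^\pm$ be the density of the second marginal of $\alpha^\pm|_T$, so that $0\le c^\pm\le p$. The part of $\alpha^+$ below the diagonal is the transpose of $\alpha^-|_T$. Thus the first marginal of $\alpha^+|_T$ has density $p-c^-$. It follows that $a$ is Lipschitz with $a'=p-c^--c^+\in[-p,p]$.

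By antisymmetry, $x(t)$ is the integral of $F_\nu$ over $T\cap\{v\le t\}$ with respect to $\alpha$. The functions $m^\pm(t)=\max_{u\le t}(\pm F_\nu(u,t))$ are nonnegative because $F_\nu(0,t)=0$, and $m^++m^-\le b$. Therefore
$$x'\le m^+c^++m^-c^-\le b\max\{c^+,c^-\}\le b\min\{p,\,p-a'\}.$$
Exchanging $\alpha$ and $\nu$ gives the other two inequalities in \eqref{eq:rates}.

Next we show that
\begin{equation}\label{eq:xy}
|x-y|\le ab.
\end{equation}
Integrate the identity
$$\one_{u\le u'}\one_{v\le v'}-\one_{u>u'}\one_{v>v'}=\one_{u\le u'}+\one_{v\le v'}-1$$
over $[0,t]^2\times[0,t]^2$ with respect to $d\alpha(u,v)\,d\nu(u',v')$. The left side gives $2y(t)-2x(t)$. On the right, the constant gives zero, and the two indicators give equal integrals, as we see by transposing both measures. Since $\nu\in\cM_0$, we obtain
$$y(t)-x(t)=\int_{[0,t]^2}F_\alpha(u',t)\,d\nu(u',v')=-\int_{R_t}F_\alpha(u',t)\,d\nu(u',v').$$
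The last integrand has oscillation at most $a(t)$ on $R_t$, and $\nu^\pm(R_t)=b(t)$. This proves \eqref{eq:xy}.

Now put $w=(a-b)/(2\max\{a,b\})$ on the relatively open set $O=\{a+b>0\}$, put $w=0$ elsewhere, and consider
$$\Psi=x+y+w\,(x-y)+\tfrac12ab.$$
On $O$, the weight $w$ is a continuously differentiable function of $(a,b)$. At almost every point of $O$ where $a\ge b$ we have $w'=(ba'-ab')/(2a^2)$, so \eqref{eq:xy} gives
$$|w'(x-y)|\le\frac{b^2}{2a}|a'|+\frac b2|b'|.$$
The symmetric estimate holds where $b\ge a$. Thus $w(x-y)$ is locally Lipschitz on $O$ with a uniformly bounded derivative. It is continuous on $\II$ by \eqref{eq:xy} and vanishes outside $O$, so it is Lipschitz on $\II$. Hence so is $\Psi$.

We claim that $\Psi'\le\frac12(a+b)$ almost everywhere. Outside $O$ we have $\Psi'=x'+y'\le0$ almost everywhere. On $O$ we may assume $a\ge b$, since $\Psi$ is unchanged when $\alpha$ and $\nu$ are exchanged. Then $1+w=\frac{3a-b}{2a}$ and $1-w=\frac{a+b}{2a}$, so \eqref{eq:rates} gives $\Psi'\le X+Y$, where
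\begin{align*}
X&=\frac{(3a-b)b}{2a}\,(p-(a')_+)+\frac{b^2}{2a}|a'|+\frac b2a',\\
Y&=\frac{a+b}2\,(q-(b')_+)+\frac b2|b'|+\frac a2b'.
\end{align*}
For either sign of $b'$ we have $Y\le\frac12(a+b)q$. As a function of $a'$, the expression $X$ is affine on $[-p,0]$ and on $[0,p]$. Its values at $-p$, $0$ and $p$ are
$$bp,\qquad\Big(\frac{a+b}2-\frac{(a-b)^2}{2a}\Big)p,\qquad\frac ba\cdot\frac{a+b}2\,p,$$
each of which is at most $\frac12(a+b)p$. Since $p+q\le1$, the claim follows.

Finally, $\Psi(0)=0$ and $\Psi(1)=\frac14\cQ(\alpha,\nu)$. By \eqref{eq:ab},
$$\cQ(\alpha,\nu)\le2\int_0^1(a+b)\,dt\le\tfrac13(1-\phi(S)).$$
The same bound holds with $-\nu$ in place of $\nu$.
\end{proof}

\section{Exact spread of Kendall's tau}\label{sec:main}

We first identify the information carried by the family $\cK$.

\begin{lemma}\label{lem:sym}
Two copulas $C$ and $D$ satisfy $\kappa(C)=\kappa(D)$ for all $\kappa\in\cK$ if and only if $C^s=D^s$.
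\end{lemma}

\begin{proof}
Every $\kappa\in\cK$ satisfies $\kappa(C^s)=\frac12(\kappa(C)+\kappa(C^t))=\kappa(C)$, which proves sufficiency. For $u,v\in\II$ define
\begin{equation}\label{eq:kuv}
\kappa_{u,v}(C)=\frac{\phi(C)+C^s(u,v)-uv}{1+\min\{u,v\}-uv}.
\end{equation}
This mapping is affine, increasing, continuous and invariant under transposition. Its values at $M$ and $\Pi$ are $1$ and $0$, and its value at $W$ is at least $-\frac34$. So $\kappa_{u,v}\in\cK$. The numbers $\phi(C)$ and $\kappa_{u,v}(C)$ determine $C^s(u,v)$, which proves necessity.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $C^s=D^s=S$, and put $\alpha=\mu_C-\mu_D^t$ and $\nu=\mu_C-\mu_D$. Then $\alpha$ and $\nu$ are antisymmetric elements of $\cM_0$, and
$$|\alpha|+|\nu|\le2\mu_S,\qquad\tau(C)-\tau(D)=\cQ(\alpha,\nu).$$
\end{lemma}

\begin{proof}
Both measures are differences of copula measures, so they lie in $\cM_0$. They are antisymmetric because $\mu_C+\mu_C^t=\mu_D+\mu_D^t=2\mu_S$. Let $f,g\colon\II^2\to\II$ be the densities of $\mu_C,\mu_D$ with respect to $2\mu_S$. Then $\mu_D^t$ has density $1-g$, so $|\alpha|+|\nu|$ has density
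$$|f+g-1|+|f-g|=\max\{|2f-1|,|2g-1|\}\le1.$$
Transposing both arguments shows that $\cQ(\mu_S,\nu)=0$. Hence
$$\tau(C)-\tau(D)=\cQ(\mu_C+\mu_D,\nu)=\cQ(\alpha+2\mu_S,\nu)=\cQ(\alpha,\nu).\qedhere$$
\end{proof}

The next two lemmas supply the extremal copulas. For the rest of this section let
$$\pi=(3,4,5,6,7,8,1,2),\qquad\pi'=(3,8,5,2,7,4,1,6),$$
written as tuples of images.

\begin{lemma}\label{lem:eight}
For any copula $E$ we have
$$\tau(C_\pi[E])=\tfrac18(\tau(E)+1),\qquad\tau(C_{\pi'}[E])=\tfrac18(\tau(E)-1).$$
If $E$ is symmetric, then $C_\pi[E]$ and $C_{\pi'}[E]$ have the same symmetric part.
\end{lemma}

\begin{proof}
We have $\inv(\pi)=12$ and $\inv(\pi')=16$, so the formulas follow from \eqref{eq:cells}. The permutation $\pi'$ arises from $\pi$ by inverting the cycle $2\mapsto4\mapsto6\mapsto8\mapsto2$.
\end{proof}

\begin{lemma}\label{lem:shift}
For $h\in[0,\frac12]$ we have
$$\phi(Z_h)=\gamma(Z_h)=1-6h(1-h),\qquad\tau(Z_h)-\tau(Z_h^s)=2h(1-2h).$$
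\end{lemma}

\begin{proof}
Let $V=\{U+h\}$. Then $\EE|U-V|=2h(1-h)$ and $\EE|U+V-1|=\frac12(h^2+(1-h)^2)$, which gives the first formula. If $U<1-h$, then
$$Z_h(U,V)=U,\qquad Z_h(V,U)=(U-h)_++(U+2h-1)_+.$$
If $U>1-h$, both quantities equal $U+h-1$. By Lemma~\ref{lem:dec} and \eqref{eq:Q},
$$\tau(Z_h)-\tau(Z_h^s)=2\,\EE\big[Z_h(U,V)-Z_h(V,U)\big]=(1-h)^2-(1-2h)^2-h^2=2h(1-2h).\qedhere$$
\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
If two copulas $C$ and $D$ agree in every affine weak concordance measure, then
$$|\tau(C)-\tau(D)|\le\min\big\{\tfrac14,\ \tfrac13(1-\phi(C))\big\}.$$
The value $\frac14$ is attained by two shuffles of $M$, and the factor $\frac13$ cannot be lowered. In particular, $\spr(\cK)=\frac14$, and $\spr(\cF)\ge\frac14$ for every $\cF\subseteq\cK$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sym} we have $C^s=D^s=S$, and $\phi(S)=\phi(C)$. The measures in Lemma~\ref{lem:dec} satisfy $\|\alpha\|+\|\nu\|\le2$, and hence $\|\alpha\|\,\|\nu\|\le1$. The two bounds now follow from Propositions~\ref{prop:norm} and~\ref{prop:foot}.

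By Lemmas~\ref{lem:sym} and~\ref{lem:eight}, the shuffles $C_\pi[M]$ and $C_{\pi'}[M]$ agree in every member of $\cK$, while their values of Kendall's tau are $\frac14$ and $0$. For $C=Z_h$ and $D=Z_h^s$, Lemma~\ref{lem:shift} gives
$$\frac{\tau(C)-\tau(D)}{1-\phi(C)}=\frac{1-2h}{3(1-h)},$$
which tends to $\frac13$ as $h\to0$.
\end{proof}

The value $\frac14$ is also the infimum over finite families, but no finite family attains it.

\begin{proposition}\label{prop:finite}
Every family $\cF\subseteq\cK$ with $n\ge1$ members satisfies $\spr(\cF)\ge\frac14+\frac1{128n}$. For every integer $k\ge2$ there is a family $\cF\subseteq\cK$ with at most $\binom k2+1$ members and $\spr(\cF)\le\frac14+\frac4k$.
\end{proposition}

\begin{proof}
For $z\in[-1,1]^{2n}$ let $E_z$ be the ordinal sum of the copulas $\frac12(1+z_i)M+\frac12(1-z_i)H$ with respect to $2n$ intervals of length $\frac1{2n}$. It is symmetric and depends affinely on $z$. The conditions $\kappa(C_\pi[E_z])=\kappa(C_\pi[E_0])$ for $\kappa\in\cF$ are therefore $n$ homogeneous linear equations in $z$. Let $z$ be a vertex of the polytope that they cut out of the cube. At least $n$ coordinates of $z$ equal $\pm1$. Replacing $z$ by $-z$ if necessary, we may also assume that $\sum_iz_i\ge0$. By \eqref{eq:MH} and Proposition~\ref{prop:ordinal},
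$$\tau(E_z)-\tau(E_0)=\frac1{16n^2}\sum_{i=1}^{2n}(2z_i+z_i^2)\ge\frac1{16n}.$$
By Lemmas~\ref{lem:sym} and~\ref{lem:eight}, the copulas $C_\pi[E_z]$ and $C_{\pi'}[E_0]$ agree in every member of $\cF$, and their values of $\tau$ differ by at least $\frac14+\frac1{128n}$.

For the second claim, let $\cF$ consist of $\phi$ and the measures $\kappa_{i/k,j/k}$ from \eqref{eq:kuv} with $1\le i\le j<k$. Let $C_k$ be the copula obtained from $C$ by spreading the mass of each cell of the $k\times k$ grid uniformly over that cell. If $C$ and $D$ agree in every member of $\cF$, then $C^s=D^s$ at all grid points. Hence $C_k^s=D_k^s$ and $|\tau(C_k)-\tau(D_k)|\le\frac14$.

Pairs of points in different rows and different columns contribute equally to $\tau(C)$ and $\tau(C_k)$. The remaining pairs have probability at most $\frac2k$ and contribute zero to $\tau(C_k)$. So $|\tau(C)-\tau(C_k)|\le\frac2k$, and the same holds for $D$.
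\end{proof}

The lower bounds above apply in particular to families of affine concordance measures. The next example shows that such families cannot approach $\frac14$, even together with the footrule.

\begin{example}\label{ex:true}
Let $E=\frac12(M+H)$, $C=C_\pi[M,H,M,H,M,H,M,H]$ and $D=C_{\pi'}[E]$. The map $(u,v)\mapsto(1-v,1-u)$ preserves $\phi$ and every concordance measure. It fixes $M$ and $H$, and it exchanges the cells of $\pi$ in odd columns with those in even columns. The average of $C$ and its image is therefore $C_\pi[E]$. By Lemma~\ref{lem:eight}, the copulas $C$ and $D$ agree in $\phi$ and in every affine concordance measure. However, \eqref{eq:MH} and \eqref{eq:cells} give $\tau(C)=\frac3{16}$ and $\tau(D)=-\frac3{32}$, which differ by $\frac9{32}$.
\end{example}

\section{Spread over the region phi-gamma}\label{sec:region}

For $(\phi,\gamma)\in\Omega_{\phi,\gamma}$ put
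$$r(\phi,\gamma)=\sup\{\tau(C)-\tau(D)\mid C,D\in\CC,\ C^s=D^s,\ \phi(C)=\phi,\ \gamma(C)=\gamma\}.$$
By Lemma~\ref{lem:sym}, this is the largest spread that can remain above $(\phi,\gamma)$ when all other members of $\cK$ are given as well. In this section we compare it with the height $s(\phi,\gamma)$ of the polyhedron. We abbreviate $s(C)=s(\phi(C),\gamma(C))$ and $\Delta(C)=\tau(C)-\tau(C^s)$. By Proposition~\ref{prop:ordinal},
\begin{equation}\label{eq:scale}
\Delta(B_{a,C})=\Delta(B'_{a,C})=(1-2a)^2\Delta(C).
\end{equation}
Let $\gamma=\ell(\phi)$ be the line through $(-\frac12,-\frac58)$ and $(1,1)$. Note that $\ell\le\overline\gamma$ on $[-\frac12,1]$.

\begin{lemma}\label{lem:family}
There is a continuous family of copulas $A_{m,\theta}$, $(m,\theta)\in[\frac14,\frac12]\times[0,2]$, such that
\begin{enumerate}
\item[(i)] $\Delta(A_{m,\theta})\ge\frac18s(A_{m,\theta})$ for all $m$ and $\theta$;
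\item[(ii)] $\phi(A_{m,0})=-\frac12$ and $\phi(A_{m,2})=1$ for all $m$;
\item[(iii)] $\gamma(A_{1/4,\theta})=\overline\gamma(\phi(A_{1/4,\theta}))$ and $\gamma(A_{1/2,\theta})=\ell(\phi(A_{1/2,\theta}))$ for all $\theta$;
\item[(iv)] the copula $A=A_{1/2,0}$ has $\phi(A)=-\frac12$, $\gamma(A)=-\frac58$ and $\Delta(A)=\frac18$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $n=\frac12-m$ and $J=[m,1-n]$. First let $\theta\in[0,1]$, and define maps on $\II^2$ by
$$L_1(u,v)=(mu,\ m+mv+n\one_{v\ge\theta}),\qquad L_2(u,v)=(m+m\theta+nu,\ 1-n+nv).$$
Up to endpoints, the ranges of the four coordinate functions partition $\II$. The second coordinate of $L_1$ and the first coordinate of $L_2$ together fill $J$. For a signed measure $\mu$ let $\Lambda\mu=m(L_1)_*\mu+n(L_2)_*\mu$, where the star denotes the image measure. Then $\Lambda\mu_M+(\Lambda\mu_H)^t$ has uniform marginals, and we let $A_{m,\theta}$ be its copula. By dominated convergence it depends continuously on $(m,\theta)$.

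Put $\zeta=\mu_M-\mu_H$. Lemma~\ref{lem:dec} gives $\Delta(A_{m,\theta})=\cQ(\alpha,\alpha)$ with $\alpha=\frac12(\Lambda\zeta-(\Lambda\zeta)^t)$. The four summands of $\alpha$ belong to $\cM_0$. They are supported on the rectangles $[0,m]\times J$ and $J\times[1-n,1]$ and their transposes, none of which meets the interior of another. The distribution function of each summand vanishes outside the interior of its rectangle, so the mixed terms vanish by \eqref{eq:Q}. Strictly increasing transformations of the coordinates preserve $\cQ$, and \eqref{eq:MH} yields
\begin{equation}\label{eq:gap}
\Delta(A_{m,\theta})=\tfrac12(m^2+n^2).
\end{equation}

The rectangle $[0,m]\times J$ and its transpose carry mass $2m$, and on them the coordinate in $[0,m]$ has mean $\frac m2$. The analogous statement holds for the other two rectangles and the distance to $1$. Hence
\begin{equation}\label{eq:dist}
\EE\min\{U,V,1-U,1-V\}\le m^2+n^2.
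\end{equation}
By \eqref{eq:boundary} and the second term in \eqref{eq:s}, we get $s(A_{m,\theta})\le4(m^2+n^2)=8\Delta(A_{m,\theta})$. This proves (i) for $\theta\le1$. For $\theta=0$ there is no mass in $[0,\frac12]^2$, so $\phi(A_{m,0})=-\frac12$.

If $m=\frac14$, then $J=[\frac14,\frac34]$ and \eqref{eq:dist} is an equality. By \eqref{eq:boundary} this means $\gamma=\frac43\phi+\frac16$, and hence $\gamma=\overline\gamma(\phi)$. If $m=\frac12$, then $A_{m,\theta}=A$ for all $\theta\le1$. This copula consists of one copy of $M$ and one copy of $H$ in the two off-diagonal quadrants. It has $\EE|U-V|=\frac12$ and $\EE|U+V-1|=\frac3{16}$, which together with \eqref{eq:gap} gives (iv). Thus (iii) holds for $\theta\le1$.

The copula $A_{m,1}$ is the ordinal sum of two copies of $A$ with respect to intervals of lengths $2m$ and $2n$. By Proposition~\ref{prop:ordinal} and \eqref{eq:gap},
$$1-\phi(A_{m,1})=6(m^2+n^2)=12\Delta(A_{m,1}).$$
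For $\theta\in[1,2]$ define $A_{m,\theta}=B_{(\theta-1)/2,A_{m,1}}$. This multiplies $1-\phi$ and $\Delta$ by the same factor, so the relation $1-\phi=12\Delta$ persists. Now (i) follows from the first term in \eqref{eq:s}. Since $A_{m,2}=M$, we also have (ii). As $\theta$ runs through $[1,2]$, the point $(\phi,\gamma)$ moves along a segment to $(1,1)$. It starts at $(\frac14,\frac12)$ if $m=\frac14$, and at $(-\frac12,-\frac58)$ if $m=\frac12$. This completes the proof of (iii).
\end{proof}

\begin{lemma}\label{lem:vertex}
We have $r(-\frac12,\gamma)\le\frac18$ for all $\gamma\in[-1,-\frac12]$, and $r(\frac14,\frac12)\le\frac1{16}$.
\end{lemma}

\begin{proof}
Let $C^s=D^s=S$ and $\phi(S)=-\frac12$. Then $\mu_S$ is concentrated on $R=[0,\frac12]\times[\frac12,1]$ and its transpose. The restrictions $\alpha_R,\nu_R$ to $R$ of the measures from Lemma~\ref{lem:dec} therefore lie in $\cM_0$. They satisfy $\alpha=\alpha_R-\alpha_R^t$, $\nu=\nu_R-\nu_R^t$ and $\|\alpha_R\|+\|\nu_R\|\le1$. The mixed terms in $\cQ(\alpha,\nu)$ vanish by \eqref{eq:Q}, so Proposition~\ref{prop:norm} gives
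$$|\tau(C)-\tau(D)|=2|\cQ(\alpha_R,\nu_R)|\le\tfrac12\|\alpha_R\|\,\|\nu_R\|\le\tfrac18.$$

Now let $C^s=D^s$, $\phi(C)=\frac14$ and $\gamma(C)=\frac12$. Then $\int_0^1C(u,1-u)\,du=\frac14$, which is the value of this integral for $M$. Since $C\le M$, we get $C(\frac12,\frac12)=\frac12$. So $C$ is an ordinal sum of copulas $C_1,C_2$ with respect to the two halves of $\II$. Proposition~\ref{prop:ordinal} gives $\phi(C_1)+\phi(C_2)=-1$, so both values equal $-\frac12$. In the same way $D$ is an ordinal sum of copulas $D_1,D_2$, and $C_i^s=D_i^s$. By the first part,
$$|\tau(C)-\tau(D)|\le\tfrac14\sum_{i=1}^2|\tau(C_i)-\tau(D_i)|\le\tfrac1{16}.\qedhere$$
\end{proof}

\begin{theorem}\label{thm:local}
For every $(\phi,\gamma)\in\Omega_{\phi,\gamma}$ we have
$$r(\phi,\gamma)\ge\tfrac18\,s(\phi,\gamma),$$
and the constant $\frac18$ is best possible. If in addition $\gamma\ge\phi$, then $r(\phi,\gamma)\le\frac12s(\phi,\gamma)$, and the constant $\frac12$ is best possible on this part of the region.
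\end{theorem}

\begin{proof}
Fix $(\phi_0,\gamma_0)\in\Omega_{\phi,\gamma}$. For the lower bound it suffices to find a copula $C$ with these values of $\phi$ and $\gamma$ and with $\Delta(C)\ge\frac18s(C)$.

Suppose first that $\gamma_0\ge\ell(\phi_0)$. Choose $c\in\II$ so that the function $\psi=(1-c)\ell+c\overline\gamma$ satisfies $\psi(\phi_0)=\gamma_0$, and put
$$f_1(m,\theta)=\phi(A_{m,\theta})-\phi_0,\qquad f_2(m,\theta)=\gamma(A_{m,\theta})-\psi(\phi(A_{m,\theta})).$$
By Lemma~\ref{lem:family} these functions are continuous, with $f_1(m,0)\le0\le f_1(m,2)$ and $f_2(\frac12,\theta)\le0\le f_2(\frac14,\theta)$. By the Poincar\'e--Miranda theorem \cite{Kul}, two continuous functions on a rectangle with such signs on opposite sides have a common zero. At this zero, $C=A_{m,\theta}$ has the required properties by Lemma~\ref{lem:family}(i).

If $\gamma_0<\ell(\phi_0)$, then $(\phi_0,\gamma_0)$ is a convex combination of the points $(-\frac12,-\frac58)$, $(-\frac12,-1)$ and $(1,1)$, which correspond to $A$, $W$ and $M$. Let $\lambda$ be the weight of the first point. By Proposition~\ref{prop:ordinal}, the point $(\phi_0,\gamma_0)$ is attained by a copula $C=B_{a,B'_{b,A}}$ with $(1-2a)^2(1-2b)^2=\lambda$. By \eqref{eq:scale} we have $\Delta(C)=\frac\lambda8$. The third term in \eqref{eq:s} is affine and takes the values $\frac34$, $0$ and $0$ at the three points. Hence $s(C)\le\frac34\lambda\le8\Delta(C)$.

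This proves the lower bound. Since $s(\frac14,\frac12)=\frac12$, Lemma~\ref{lem:vertex} shows that it is an equality at $(\frac14,\frac12)$.

Now let $\gamma\ge\phi$. The third and fourth terms in \eqref{eq:s} exceed the first and second, respectively, by $2(\gamma-\phi)$. The second term is at least $\frac12$ on $\Omega_{\phi,\gamma}$. So Theorem~\ref{thm:main} gives
$$s(\phi,\gamma)\ge\min\{\tfrac23(1-\phi),\tfrac12\}\ge2r(\phi,\gamma).$$
Finally, for $0<h<\frac12$ Lemma~\ref{lem:shift} gives $\gamma(Z_h)=\phi(Z_h)$ and $0<s(Z_h)\le4h(1-h)$. Thus $\Delta(Z_h)/s(Z_h)\ge\frac{1-2h}{2(1-h)}$, which tends to $\frac12$ as $h\to0$.
\end{proof}

The assumption $\gamma\ge\phi$ in the upper bound cannot be omitted.

\begin{example}\label{ex:twelve}
Consider the permutations
$$\sigma=(12,11,10,9,8,7,4,2,6,1,5,3),\qquad\sigma'=(12,8,10,9,11,7,4,5,6,1,2,3).$$
The second arises from the first by inverting the cycle $2\mapsto11\mapsto5\mapsto8\mapsto2$, so the shuffles $C_\sigma[W]$ and $C_{\sigma'}[W]$ have the same symmetric part. Since $\inv(\sigma)=59$ and $\inv(\sigma')=55$, their values of $\tau$ differ by $\frac19$. Both have $\phi=-\frac12$ and
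$$\EE|U+V-1|=\tfrac1{144}\sum_{i=1}^{12}|i+\sigma(i)-13|=\tfrac7{72},$$
so $\gamma=-\frac{29}{36}$. At this point $s=\frac7{36}$, and hence $r\ge\frac47s$.
\end{example}

\section{Concluding remarks}

The worst-case spread of Kendall's tau is $1$ given $\phi$ and $\frac23$ given $\phi$ and $\gamma$. We have shown that it is exactly $\frac14$ given all affine weak concordance measures. Consequently, any formula for $\tau$ in terms of these measures has error at least $\frac18$ at some copula, and the midpoint of the attainable range never has a larger error. Adding Chatterjee's xi does not help, because it equals $1$ for both extremal shuffles.

The average of $s$ over $\Omega_{\phi,\gamma}$ is $\frac13$, see \cite[Section 5]{KLMS}. By Theorem~\ref{thm:local}, the average of $r$ is at least $\frac1{24}$.

Theorem~\ref{thm:main} also applies to unordered pairs. If $X$ and $Y$ have the same continuous distribution, then the distribution of $(\min\{X,Y\},\max\{X,Y\})$ determines the symmetric part of their copula. It therefore confines Kendall's tau of $(X,Y)$ to an interval of length at most $\frac14$, and this length can occur.

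We have not determined the function $r$ on the whole region, nor the supremum of $r/s$ where $\gamma<\phi$ and $s>0$. By Example~\ref{ex:twelve} this supremum is at least $\frac47$. We also leave open the exact spread for the smaller family consisting of $\phi$ and all affine concordance measures, which is at least $\frac9{32}$ by Example~\ref{ex:true}.

\begin{thebibliography}{99}

\bibitem{AnRo} J. Ansari and M. Rockel, \emph{The exact Spearman rho-footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation}, arXiv:2608.20176 (2026).

\bibitem{AnRoSt} J. Ansari, M. Rockel, and S. Steinma\ss l, \emph{The exact region determined by Spearman's rho and Gini's gamma}, arXiv:2609.19890 (2026).

\bibitem{Dan} H. E. Daniels, \emph{Rank correlation and population models}, J. Roy. Statist. Soc. Ser. B \textbf{12} (1950), 171--181.

\bibitem{DiGr} P. Diaconis and R. L. Graham, \emph{Spearman's footrule as a measure of disarray}, J. Roy. Statist. Soc. Ser. B \textbf{39} (1977), 262--268.

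\bibitem{EdTa} H. H. Edwards and M. D. Taylor, \emph{Characterizations of degree one bivariate measures of concordance}, J. Multivariate Anal. \textbf{100} (2009), 1777--1791.

\bibitem{FKMORS} L. Ferbar Tratar, D. Kokol Bukov\v{s}ek, B. Moj\v{s}kerc, J. I. Orenday Lares, M. Rockel, and N. Stopar, \emph{The exact region determined by Blomqvist's beta, Spearman's footrule and Kendall's tau}, arXiv:2607.12841 (2026).

\bibitem{FiLe} N. I. Fisher and A. J. Lee, \emph{Nonparametric measures of angular-angular association}, Biometrika \textbf{69} (1982), 315--321.

\bibitem{FuSc} S. Fuchs and K. D. Schmidt, \emph{On Kendall's tau for order statistics}, arXiv:1808.01156 (2018).

\bibitem{GPPe} M. Guay-Paquet and T. K. Petersen, \emph{The generating function for total displacement}, Electron. J. Combin. \textbf{21} (2014), Paper 3.37.

\bibitem{KlMe} E. P. Klement and R. Mesiar, \emph{How non-symmetric can a copula be?}, Comment. Math. Univ. Carolin. \textbf{47} (2006), 141--148.

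\bibitem{KoTs} T. Koike and H. Tsunekawa, \emph{A characterization of measures of concordance of degree two}, arXiv:2608.17669 (2026).

\bibitem{KoBuKoMoOm} D. Kokol Bukov\v{s}ek, T. Ko\v{s}ir, B. Moj\v{s}kerc, and M. Omladi\v{c}, \emph{Relation between non-exchangeability and measures of concordance of copulas}, arXiv:1909.06648 (2019).

\bibitem{KLMS} D. Kokol Bukov\v{s}ek, P. Lazi\'c, B. Moj\v{s}kerc, and N. Stopar, \emph{The exact region determined by Spearman's footrule, Gini's gamma and Kendall's tau}, arXiv:2601.07993 (2026).

\bibitem{KoBuMo} D. Kokol Bukov\v{s}ek and B. Moj\v{s}kerc, \emph{On the exact region determined by Spearman's footrule and Gini's gamma}, J. Comput. Appl. Math. \textbf{410} (2022), 114212.

\bibitem{KoBuSt} D. Kokol Bukov\v{s}ek and N. Stopar, \emph{On the exact regions determined by Kendall's tau and other concordance measures}, Mediterr. J. Math. \textbf{20} (2023), 147.

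\bibitem{Kul} W. Kulpa, \emph{The Poincar\'e--Miranda theorem}, Amer. Math. Monthly \textbf{104} (1997), 545--550.

\bibitem{Lieb} E. Liebscher, \emph{Copula-based dependence measures}, Depend. Model. \textbf{2} (2014), 49--64.

\bibitem{Nels} R. B. Nelsen, \emph{An introduction to copulas}, 2nd ed., Springer, New York, 2006.

\bibitem{Nels07} R. B. Nelsen, \emph{Extremes of nonexchangeability}, Statist. Papers \textbf{48} (2007), 329--336.

\bibitem{Scar} M. Scarsini, \emph{On measures of concordance}, Stochastica \textbf{8} (1984), 201--218.

\bibitem{ScPaTr} M. Schreyer, R. Paulin, and W. Trutschnig, \emph{On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$}, J. R. Stat. Soc. Ser. B \textbf{79} (2017), 613--633.

\end{thebibliography}

\end{document}
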